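# Quadratic Costs Can Park Non-Holonomic Vehicles: One Cross Term Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Model predictive control (MPC) without terminal conditions is known to fail for non-holonomic vehicles if its stage cost is a quadratic form in the state plus a quadratic form in the input. This paper shows that the failure does not extend to all quadratic costs. We consider the unicycle, the front-wheel driven kinematic car, and the differentially driven robot with any number of on-axle trailers. For each, we give an explicit positive definite quadratic stage cost under which the origin is locally asymptotically stable for every prediction horizon and every sampling time not exceeding it. The cost has a single state–input cross term, whose weight may be arbitrarily small. The result concerns the continuous-time problem, in which the input may vary within a sampling interval. If $r$ is the degree of non-holonomy, reducing an error of size $\rho$ by a fixed large factor takes time of order $\rho^{-4(r-1)}$ in the worst case. No positive definite quadratic cost with bounded relative overshoot does better than $\rho^{-(r-1)}$. We also exhibit controllable driftless systems for which every such cost fails, with or without cross terms.

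## 1 Introduction

Parking a wheeled vehicle is a natural task for MPC, and a quadratic stage cost is the first one an engineer would try. However, a small lateral error can only be removed by a comparatively large maneuver. A controller that weighs both quadratically may decide that it is best not to move at all.

Müller and Worthmann [1] proved that this happens for the unicycle, whatever the prediction horizon. Coron, Grüne, and Worthmann [2] observed the same for its homogeneous approximation. Rosenfelder, Ebel, Krauspenhaar, and Eberhard [3] derived a condition for general driftless systems and verified it for the kinematic car and for robots with trailers. These findings motivate non-quadratic costs, developed for the unicycle in [4], by homogeneity in [2, 3], and most recently in a systematic form in [5]. Such costs stabilize the setpoint for sufficiently long horizons. For two trailers, the design in [3] has degree 48 before common factors of the exponents are cancelled.

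The negative results concern costs of the form $x^\top Qx+u^\top Ru$. A general quadratic cost also contains a cross term $2x^\top Su$. Such a term does not change the orders of magnitude of error and effort, so one might expect the insufficiency theorem of [3] to extend to it.

This paper shows that the extension is false for every vehicle studied in [3]. For instance, the unicycle with position $(s,y)$, heading $\theta$, and inputs $(v,\omega)$ is locally asymptotically stabilized, for every horizon, by

$$
\ell=s^2+y^2+(y+\theta)^2+v^2+\omega^2+sv .
$$

Without the last term, it is stabilized for no horizon. There are three contributions. First, we derive a dissipation inequality for MPC of driftless systems by reversing time within one sampling interval. Second, we use it to prove local stability with quadratic costs for the unicycle, the car, and arbitrarily many trailers. Third, we establish limits. We find the exact decay exponent of these controllers, bound the exponent for all quadratic costs, and give systems for which no cross term helps. We use the continuous-time optimal control problem (OCP) for which the negative result of [3] is stated. Nothing is claimed for the zero-order hold used in the experiments there.

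The closed loop works by rocking the vehicle back and forth. This mechanism is familiar from smooth time-varying feedback [6, 7], where the oscillation is prescribed, and so is the loss of exponential convergence under Lipschitz feedback [8]. Here, the oscillation is generated by the receding horizon itself. Our cross term is nearly a total derivative, and the interplay between such terms and terminal costs is well known in economic MPC, see, e.g., [9]. We are not aware of an earlier quadratic stage cost that is proven to stabilize these vehicles without terminal conditions.

Section 2 treats quadratic costs for general driftless systems. Section 3 proves stability for a class of two-input systems. Section 4 shows that the vehicles belong to this class and determines the speed of convergence.

## 2 Cross terms and driftless systems

Consider $\dot x=G(x)u$ with $x\in\mathbb R^{n_x}$ and $u\in\mathbb R^{n_u}$, where the columns $X_i$ of $G$ are $C^\infty$. The stage cost

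$$
\ell(x,u)=x^\top Qx+2x^\top Su+u^\top Ru \tag{1}
$$

is always assumed to be positive definite in $(x,u)$. The input constraint set $\mathcal U$ contains a neighborhood of zero. Given a horizon $T$ and a sampling time $0<\delta\le T$, the controller solves

$$
\min_{u}\ J_T(x_0,u)=\int_0^T\ell(x,u)\,dt,\qquad \dot x=G(x)u,\quad x(0)=x_0,\quad u(t)\in\mathcal U, \tag{2}
$$

at the current state $x_0$. It applies the solution on $[0,\delta)$ and then repeats the procedure.

We say that the closed loop has *decay exponent* $\gamma>0$ if, for some $C$, all sufficiently small $x_0$, and all $t\ge0$,

$$
|x(t)|\le C|x_0|\,\bigl(1+|x_0|^{\gamma}t\bigr)^{-1/\gamma}. \tag{3}
$$

This implies local asymptotic stability with bounded relative overshoot.

Below, $\|\cdot\|$ is the supremum norm on $[0,T]$. The notation $\alpha\lesssim\beta$ means that $\alpha\le C\beta$ for all sufficiently small $x_0$. The positive constants $c,C$ may change from line to line. They and the neighborhoods may depend on the system, the cost, $\mathcal U$, $T$, and $\delta$.

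We first record the standard local properties of the OCP.

**Lemma 1.** *There are $c,\varepsilon>0$ such that, for small $x_0$, problem (2) has a unique solution $u^\star$, which also solves the unconstrained problem. It is the only input with $\|u\|_{L^2}\le\varepsilon$ that satisfies*

$$
Ru=-S^\top x-G(x)^\top\lambda,\qquad
\dot\lambda=-Qx-Su-\sum_i u_i\Bigl(\frac{\partial X_i}{\partial x}\Bigr)^{\!\top}\lambda,\qquad \lambda(T)=0. \tag{4}
$$

*The optimal input, state, and adjoint are smooth in $(t,x_0)$ and vanish for $x_0=0$. Moreover,*

$$
J_T(x_0,u)\ge J_T(x_0,u^\star)+c\|u-u^\star\|_{L^2}^2\qquad\text{if }\|u\|_{L^2}\le\varepsilon. \tag{5}
$$

*Proof.* Disregard the constraint at first. Since the system is input-affine, $J_T$ is smooth near $(0,0)$ in $\mathbb R^{n_x}\times L^2$. We have $J_T(0,0)=0$ and $J_T\ge c\|u\|_{L^2}^2$, so its Hessian in $u$ at $(0,0)$ is coercive. Hence $J_T(x_0,\cdot)$ is uniformly strongly convex on a ball of radius $\varepsilon$. The implicit function theorem gives a stationary point in this ball that is smooth in $x_0$. Strong convexity gives its uniqueness and (5). Outside the ball, $J_T\ge c\varepsilon^2>J_T(x_0,0)$ for small $x_0$, so the minimum is global.

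Stationarity is equivalent to (4), and $\lambda(0)=\frac12\nabla_{x_0}J_T(x_0,u^\star)$. Thus $(x,\lambda)$ solves a smooth differential equation whose initial value is smooth in $x_0$. In particular, $\|u^\star\|\lesssim|x_0|$, so the constraint is satisfied. ∎

As a first consequence, the argument of [1, 3] survives cross terms for some systems.

**Proposition 1.** *If $G$ is constant on a linear subspace of dimension greater than $2n_u$, then no cost (1) makes the origin asymptotically stable, for any horizon.*

*Proof.* The $2n_u$ linear equations $S^\top x_0=0$ and $G(0)^\top Qx_0=0$ have arbitrarily small nonzero solutions in that subspace. For these, $u=0$ and $\lambda=(T-t)Qx_0$ satisfy (4). By Lemma 1, the closed loop stays at $x_0$. ∎

An example is the controllable power form $\dot x_1=u_1$, $\dot x_k=x_1^{k-2}u_2$ for $2\le k\le n_x$, with $n_x\ge6$. Hence a positive result must use more than controllability.

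The main tool for our positive result compares the optimal motion with one that drives out and retraces its path. Put $\tau=\delta/2$. For a function $h$ of time, define on $[0,\tau]$

$$
h_\pm(t)=h(\tau\pm t),\qquad h^{\mathrm e}=h_++h_-,\qquad h^{\mathrm o}=h_+-h_- .
$$

From now on, $(x,u)$ is the optimal pair for $x_0$. Its *retracing defect* is

$$
D=\|u^{\mathrm e}\|_{L^2(0,\tau)} .
$$

It vanishes exactly when the second half of the applied input undoes the first half.

Let $V_{T-\delta}$ be the optimal value for horizon $T-\delta$, with $V_0=0$. Let $V^0_\tau$ be the optimal value for horizon $\tau$ and the cost $x^\top Qx+u^\top Ru$. Set

$$
W^0=V_{T-\delta}+V_\tau^0 .
$$

Then $|x_0|^2\lesssim W^0(x_0)\lesssim|x_0|^2$. The upper bound follows from the zero input. For the lower bound, optimal trajectories have speed $O(|x_0|)$ and therefore keep norm at least $|x_0|/2$ for a fixed time.

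**Lemma 2.** *For small $x_0$,*

$$
W^0(x(\delta))-W^0(x_0)\le-cD^2-2\int_0^\delta x^\top Su\,dt. \tag{6}
$$

*Furthermore, $\sup|x^{\mathrm o}|\lesssim D$, and every smooth scalar function $h$ of the state satisfies*

$$
\Bigl|\int_0^\delta h(x)u_i\,dt\Bigr|\lesssim D\,\bigl(\sup|h|+\|u_i\|\sup|\nabla h|\bigr), \tag{7}
$$

*where the suprema in (7) are over the convex hull of $x([0,\delta])$.*

*Proof.* Let $u^0$ attain $V^0_\tau(x_0)$. Define $\tilde u(t)=u^0(t)$ on $[0,\tau]$ and $\tilde u(t)=-u^0(\delta-t)$ on $(\tau,\delta]$. Since there is no drift, the state retraces its path and returns to $x_0$. The cross terms of the two halves cancel. Continue $\tilde u$ with the optimal input for horizon $T-\delta$. Then

$$
J_T(x_0,\tilde u)=2V_\tau^0(x_0)+V_{T-\delta}(x_0).
$$

Since $\tilde u^{\mathrm e}=0$ almost everywhere, $D\le\sqrt2\,\|u-\tilde u\|_{L^2}$. Thus (5) gives $J_T(x_0,u)\le J_T(x_0,\tilde u)-cD^2$.

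On the other hand, the optimal motion on $[\tau,\delta]$, read backward, is a trajectory starting at $x(\delta)$. Splitting the optimal cost at $\tau$ and $\delta$ therefore gives

$$
J_T(x_0,u)\ge V^0_\tau(x_0)+V^0_\tau(x(\delta))+2\int_0^\delta x^\top Su\,dt+V_{T-\delta}(x(\delta)).
$$

Together, these relations prove (6). Next, $x^{\mathrm o}(0)=0$ and

$$
\tfrac{d}{dt}x^{\mathrm o}=G(x_+)u^{\mathrm e}-\bigl(G(x_+)-G(x_-)\bigr)u_- ,
$$

so Gronwall's inequality gives $\sup|x^{\mathrm o}|\lesssim D$. Finally, (7) follows from

$$
\int_0^\delta h(x)u_i\,dt=\int_0^\tau\Bigl[h(x_+)u_i^{\mathrm e}-\bigl(h(x_+)-h(x_-)\bigr)u_{i,-}\Bigr]dt. \qquad∎
$$

If the cross term were a total derivative, (6) would directly give a function that never increases along the closed loop. Two tasks remain. We must show that $D>0$ away from the origin, and that $D^2$ dominates the part of the cross term that is not a total derivative.

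## 3 Stabilization by a single cross term

### 3.1 System class and stage cost

We split the state as $x=(s,w)$, with a longitudinal position $s$ and lateral errors $w=(w_0,\dots,w_n)$, $n\ge1$. The inputs are $u=(v,\omega)$, and

$$
\dot s=\eta(w)\,v,\qquad \dot w=f(w)\,v+b\,e_0\,\omega, \tag{8}
$$

where $b\ne0$ and $e_0$ is the unit vector belonging to $w_0$. Components with index greater than $n$ are read as zero. Write $\partial_i=\partial/\partial w_i$ and $Z_k=\{w: w_0=\dots=w_k=0\}$. We assume the following near the origin.

- **(A1)** $f(w)=Aw+O(|w|^3)$, with $A_{k+1,k}\neq0$ for $0\le k<n$. There is $Q_w=\operatorname{diag}(q_0,\dots,q_n)\succ0$ such that $w^\top Q_wAw<0$ for all $w\in Z_0\setminus\{0\}$.
- **(A2)** $f_k$ vanishes on $Z_{\max(k,2)}$. For $k\ge i+2$, the derivative $\partial_if_k$ vanishes on $Z_{i+2}$.
- **(A3)** $\eta=\cos\varphi\cos\vartheta$, where $\varphi$ is a linear form in $(w_0,w_1)$ and $\vartheta$ is a linear form in $(w_1,w_2)$. Along trajectories, $\dot\vartheta=\chi v\sin\varphi$ for a constant $\chi$. The choice $\vartheta=0$, $\chi=0$ is allowed.

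By (A1), driving forward reduces the lateral cost when $w_0=0$. Assumption (A2) describes how errors pass from the front of a vehicle to its rear. The stage cost is

$$
\ell=s^2+2\nu\,sv+v^2+w^\top Q_ww+\omega^2,\qquad 0<\nu<1, \tag{9}
$$

which is positive definite. With $\lambda=(\sigma,p)$, conditions (4) become

$$
\begin{aligned}
v&=-\nu s-\eta\sigma-p^\top f, & \dot\sigma&=-s-\nu v, & \sigma(T)&=0,\\
\omega&=-bp_0, & \dot p_i&=-q_iw_i-vH_i, & p(T)&=0,
\end{aligned} \tag{10}
$$

where $H_i=\sigma\,\partial_i\eta+\sum_kp_k\,\partial_if_k$.

### 3.2 Lower bounds on the retracing defect

The natural scale of the longitudinal motion is

$$
a=|s(0)|+|w(0)|^2 .
$$

We take $a\le1$, so that $|x_0|^2\le a$. Linearizing (10) gives the first estimates.

**Lemma 3.** *For system (8) with (A1)–(A3) and cost (9),*

$$
\|w\|+\|p\|\lesssim\sqrt a,\qquad \|s\|+\|\sigma\|+\|v\|\lesssim a, \tag{11}
$$

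$$
\|s\|+\|w_0\|+\|u\|\lesssim D+|x_0|^2 . \tag{12}
$$

*Proof.* By Lemma 1, the solution of (8) and (10) differs by $O(|x_0|^2)$ from the solution of the linearized boundary value problem. The latter is unique, since it belongs to a strictly convex linear-quadratic problem, and it decouples. In it, $(s,\sigma,v)$ depends only on $s(0)$, and $(w_0,p_0,\omega)$ depends only on $w_0(0)$. This proves (11).

The linearized problem contains the equations

$$
\dot s=v,\qquad \dot v=s,\qquad v(T)=-\nu s(T),
$$

$$
\dot w_0=-b^2p_0,\qquad \dot p_0=-q_0w_0,\qquad p_0(T)=0. \tag{13}
$$

If $v(\tau)=0$, integrating the derivative of $sv$ gives $\int_\tau^T(s^2+v^2)\,dt=-\nu s(T)^2$, so $s\equiv0$. If $p_0(\tau)=0$, integrating the derivative of $w_0p_0$ likewise gives $w_0\equiv p_0\equiv0$. Hence the defect of the linearized solution is a norm of the vector $(s(0),w_0(0))$. It differs from $D$ by $O(|x_0|^2)$, which proves (12). ∎

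The linearization says nothing about how $w_1,\dots,w_n$ affect $D$. To measure these components, define

$$
F=\max_{0\le k\le n}\ a^{\max(k-1,0)}\bigl(\|w_k\|+\|p_k\|\bigr).
$$

By (11) and (A3),

$$
F\lesssim\sqrt a,\qquad \|\varphi\|\lesssim F,\qquad \|\vartheta\|\lesssim F/a. \tag{14}
$$

The next lemma is the central estimate.

**Lemma 4.** *For system (8) with (A1)–(A3) and cost (9), we have $aF\lesssim D$.*

*Proof.* Suppose not. Then there is a sequence $x_0\to0$ along which $F>0$ and $D/(aF)\to0$. We pass to subsequences as needed and denote rescaled functions and their limits by the same symbols.

*Step 1: the vehicle keeps moving.* By (12), $u$ and $w_0$ are $O(a)$. Hence $\dot w=O(a)$. We may assume that $w(0)/\sqrt a\to\bar w\in Z_0$. Then (10) and (11) give, uniformly on $[0,T]$,

$$
w/\sqrt a\to\bar w,\qquad p/\sqrt a\to(T-t)\,Q_w\bar w. \tag{15}
$$

The functions $\hat s=s/a$ and $\hat\sigma=\sigma/a$ are bounded and have bounded derivatives, so we may assume that they converge uniformly. With $\mu=\bar w^\top Q_wA\bar w$, the function $\hat v=v/a$ then converges uniformly to $-\nu\hat s-\hat\sigma-(T-t)\mu$. The limits satisfy

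$$
\dot{\hat s}=\hat v,\qquad \dot{\hat v}=\hat s+\mu,\qquad \hat v(T)=-\nu\hat s(T),\qquad |\hat s(0)|+|\bar w|^2=1.
$$

If $\hat v\equiv0$, then $\hat s\equiv-\mu$ and $\nu\mu=0$. Since $\nu>0$, this gives $\hat s\equiv0$ and $\mu=0$. By (A1), $\bar w=0$, contradicting the normalization. Thus $\hat v$ is a nonzero solution of $\ddot{\hat v}=\hat v$ and has at most one zero.

*Step 2: the rescaled lateral equations.* Put

$$
(\hat w_k,\hat p_k)=a^{\max(k-1,0)}(w_k,p_k)/F,\qquad \hat H_i=a^iH_i/F .
$$

For $k\ge i+2$, (A2) and Hadamard's lemma give $\partial_if_k=\sum_{j\le i+2}w_j\,g_{ikj}(w)$ with smooth $g_{ikj}$. These functions vanish at zero because $f$ has no quadratic terms. By (15), $g_{ikj}(w)p_k/a$ converges uniformly to a constant multiple of $T-t$. We can now examine the terms of $\hat H_i$.

- The term containing $\sigma$ is $O(a)$. Indeed, $\partial_0\eta=O(F)$ and $\partial_i\eta=O(F/a)$ for $i\ge1$, by (14).
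- The terms with $k\le i$ are $O(a)$ if $i\ge1$. For $i=0$, the one such term is $A_{00}\hat p_0+o(1)$.
- The term with $k=i+1$ is $A_{i+1,i}\hat p_{i+1}+o(1)$.
- The terms with $k\ge i+2$ are sums of products $(a^{i+1}w_j/F)(g_{ikj}p_k/a)$. The first factor equals $\hat w_{i+2}$ for $j=i+2$ and is $O(a)$ otherwise.

Consequently, there are constants $\kappa_i$ such that, uniformly in $t$,

$$
\hat H_i=\mathbf 1_{\{i=0\}}A_{00}\hat p_0+A_{i+1,i}\,\hat p_{i+1}+\kappa_i(T-t)\,\hat w_{i+2}+o(1). \tag{16}
$$

The first part of (A2), together with (8) and (10), gives

$$
\begin{aligned}
\dot{\hat w}_0&=-b^2\hat p_0+O(a+|\hat w_2|), & \dot{\hat p}_0&=-q_0\hat w_0+O(a),\\
\dot{\hat w}_1&=O(a+|\hat w_2|), & \dot{\hat p}_i&=-q_i\hat w_i-\hat v\hat H_i\quad(i\ge1),\\
\dot{\hat w}_k&=O(a)\quad(k\ge2).
\end{aligned} \tag{17}
$$

All right-hand sides are bounded. By the Arzelà–Ascoli theorem, we may assume that $(\hat w,\hat p)$ converges uniformly. The limit is nonzero by the definition of $F$, and its components $\hat w_k$ with $k\ge2$ are constant.

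*Step 3: consequences of a small defect.* Reflecting the adjoint equation about $\tau$ yields, for every $i\ge0$,

$$
\frac{d}{dt}\,\frac{a^{i-1}p_i^{\mathrm e}}{F}
=-q_i\frac{a^{i-1}w_i^{\mathrm o}}{F}-\hat v_+\hat H_i^{\mathrm e}+\frac{v^{\mathrm e}}{a}\,\hat H_{i,-}. \tag{18}
$$

The first term on the right is $O(D/(aF))$ by Lemma 2. The last is $O(D/a)$ in $L^2$. Both tend to zero.

For $i=0$, the differentiated function is $-\omega^{\mathrm e}/(b\,aF)$, which tends to zero in $L^2$. Passing to the limit in the sense of distributions gives $\hat v_+\hat H_0^{\mathrm e}=0$. By Step 1 and continuity, $\hat H_0^{\mathrm e}=0$. We also obtain $\hat p_0^{\mathrm e}=0$. Hence the limits of (16) and (18) are

$$
\hat H_i^{\mathrm e}=A_{i+1,i}\,\hat p_{i+1}^{\mathrm e}+2\kappa_i(T-\tau)\,\hat w_{i+2}\quad(i\ge0),\qquad
\tfrac{d}{dt}\hat p_i^{\mathrm e}=-\hat v_+\hat H_i^{\mathrm e}\quad(i\ge1).
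$$

Suppose that $\hat H_i^{\mathrm e}=0$ for some $i<n$. The first equation shows that $\hat p_{i+1}^{\mathrm e}$ is a constant multiple of the constant $\hat w_{i+2}$. The second then shows that $\hat H_{i+1}^{\mathrm e}=0$. By induction, and since $\hat p_k^{\mathrm e}(0)=2\hat p_k(\tau)$,

$$
\hat p_0(\tau)=0,\qquad \hat p_k(\tau)\ \text{ is a multiple of }\ \hat w_{k+1}\quad(1\le k\le n). \tag{19}
$$

*Step 4: contradiction.* Let $K$ be the largest index for which the limit $(\hat w_K,\hat p_K)$ is not identically zero. By (19) and the terminal condition, $\hat p_K(\tau)=\hat p_K(T)=0$.

If $K\ge1$, then $\hat H_K=0$ by (16). By (17), $\hat w_K$ is constant and $\dot{\hat p}_K=-q_K\hat w_K$. Since $\tau<T$, both functions vanish. If $K=0$, the pair solves (13) and vanishes as in the proof of Lemma 3. Either case contradicts the choice of $K$. ∎

### 3.3 Stability of the closed loop

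**Theorem 1.** *Let system (8) satisfy (A1)–(A3). For every $0<\nu<1$ and all $0<\delta\le T$, the MPC closed loop with the quadratic cost (9) has decay exponent $4n$. In particular, the origin is locally asymptotically stable.*

*Proof.* By (A3), the cross term can be written as

$$
2sv=\frac{d}{dt}\Bigl(\frac{s^2}{\cos\vartheta}\Bigr)+g(x)\,v,\qquad
g=2s(1-\cos\varphi)-\chi s^2\,\frac{\sin\varphi\,\sin\vartheta}{\cos^2\vartheta}.
$$

Define $W=W^0+\nu s^2/\cos\vartheta$, which is comparable to $|x|^2$ near the origin. Inequality (6) becomes

$$
W(x(\delta))-W(x_0)\le-cD^2-\nu\int_0^\delta g(x)v\,dt .
$$

The bounds on $s$, $\varphi$, and $\vartheta$ in (11) and (14) hold on the convex hull of the trajectory, because these are linear forms. On that set,

$$
|g|\lesssim aF^2+a^2F,\qquad |\nabla g|\lesssim \varphi^2+|s||\varphi|+s^2|\vartheta|\lesssim F^2+aF .
$$

Using (7), $\|v\|\lesssim a$, and Lemma 4, we obtain

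$$
\Bigl|\int_0^\delta g(x)v\,dt\Bigr|\lesssim D\,aF\,(F+a)\lesssim\sqrt a\,D^2 .
$$

Hence, for small $x_0$ and a smaller constant $c$,

$$
W(x(\delta))-W(x_0)\le-cD^2 . \tag{20}
$$

Lemma 4 also gives $D\gtrsim a^n|w(0)|\ge|w(0)|^{2n+1}$. If $|s(0)|\ge|w(0)|$, then (12) gives $D\gtrsim|x_0|$. In all cases, $D\gtrsim|x_0|^{2n+1}$.

By (20), a closed-loop trajectory that starts sufficiently close to the origin remains in the neighborhood where these estimates hold. The values $W_j$ at the sampling instants satisfy $W_{j+1}\le W_j-cW_j^{2n+1}$. As long as they are positive, it follows that

$$
W_{j+1}^{-2n}\ge W_j^{-2n}+2nc .
$$

Summing proves (3) with $\gamma=4n$ at the sampling instants. Lemma 1 extends the estimate to the times between them. ∎

The proof has a mechanical interpretation. Near a configuration with $w_0=0$, the state cost favors driving forward until $s\approx-w^\top Q_wAw>0$. For $\nu=0$, the vehicle can rest there. The cross term acts approximately like a penalty $\nu s(T)^2$, which asks it to back up toward the end of each prediction. The two preferences agree only at the setpoint, so the vehicle keeps rocking. The optimizer steers during this motion, and each cycle reduces $W$.

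## 4 Quadratic costs for specific vehicles

We now verify (A1)–(A3) for the models of [3], writing $(s,y)$ for the planar position. In each case, $w$ is an invertible linear function of $y$ and the angles. Thus (9) is a positive definite quadratic form in the original states and inputs.

### 4.1 Differential drive with any number of trailers

Let $\theta_0$ be the heading of the towing robot. Let $\theta_1,\dots,\theta_N$ be the headings of $N\ge0$ on-axle trailers with lengths $L_1,\dots,L_N>0$. The unicycle is the case $N=0$. With $\beta_k=\theta_{k-1}-\theta_k$, the kinematics are

$$
\dot s=v\cos\theta_0,\quad \dot y=v\sin\theta_0,\quad \dot\theta_0=\omega,\quad
\dot\theta_k=\frac{v}{L_k}\sin\beta_k\prod_{1\le l<k}\cos\beta_l .
$$

Choose any $L_0>0$, put $n=N+1$, and define

$$
w_0=y+L_0\theta_0,\qquad w_1=y,\qquad w_{k+1}=w_k-L_k\theta_k\quad(1\le k\le N).
$$

These are the small-angle lateral offsets of a point ahead of the robot, of its axle, and of the trailer axles. The system has the form (8) with $b=L_0$ and

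$$
f_0=f_1=\sin\theta_0,\qquad f_{k+1}=f_k-\sin\beta_k\prod_{1\le l<k}\cos\beta_l .
$$

The map $f$ is odd, and $(Aw)_{k+1}=\theta_k=(w_k-w_{k+1})/L_k$ for $0\le k\le N$. Choose $q_0=1$ and $q_{k+1}=L_k$. For $w_0=0$,

$$
w^\top Q_wAw=\sum_{k=0}^{N}w_{k+1}(w_k-w_{k+1})=-\frac12w_n^2-\frac12\sum_{k=0}^N(w_k-w_{k+1})^2 ,
$$

which proves (A1).

The component $f_k$ depends only on $w_0,\dots,w_{\max(k,1)}$, which gives the first part of (A2). For $k\ge i+2$, we can write

$$
f_k=f_{i+2}-h\prod_{1\le l\le i+1}\cos\beta_l ,
$$

where $h$ depends only on the angles $\beta_l$ with $l\ge i+2$, and hence not on $w_i$. On $Z_{i+2}$, we have $\beta_1=\dots=\beta_{i+1}=0$, so the product of cosines is stationary. There we also have $\partial_if_{i+2}=A_{i+2,i}=0$. This proves the second part of (A2).

Finally, (A3) holds with $\varphi=\theta_0=(w_0-w_1)/L_0$ and $\vartheta=0$. The resulting stage cost is

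$$
\ell=s^2+2\nu sv+v^2+\omega^2+(y+L_0\theta_0)^2+\sum_{k=0}^NL_k\Bigl(y-\sum_{l=1}^kL_l\theta_l\Bigr)^2. \tag{21}
$$

The example in the introduction is the case $N=0$, $L_0=1$, $\nu=1/2$.

### 4.2 Kinematic car

The front-wheel driven car with wheelbase $L>0$ and steering angle $\phi$ is described by

$$
\dot s=v\cos\theta\cos\phi,\quad \dot y=v\sin\theta\cos\phi,\quad \dot\theta=\frac vL\sin\phi,\quad\dot\phi=\omega .
$$

Put $n=2$, $w_2=y$, $w_1=y+L\theta$, and $w_0=2w_1+L\phi$. Then $b=L$, the map $f$ is odd, and

$$
(Aw)_1=\frac{w_0-w_1-w_2}{L},\qquad (Aw)_2=\frac{w_1-w_2}{L}.
$$

With $Q_w=I$ and $w_0=0$, we get $w^\top Aw=-(w_1^2+w_2^2)/L$, which proves (A1). Since $Z_2=\{0\}$, (A2) only requires $f(0)=0$ and $A_{20}=0$. Assumption (A3) holds with $\varphi=\phi$, $\vartheta=\theta$, and $\chi=1/L$. The stage cost is

$$
\ell=s^2+2\nu sv+v^2+\omega^2+y^2+(y+L\theta)^2+(2y+2L\theta+L\phi)^2 . \tag{22}
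$$

### 4.3 Speed of convergence

At the origin, the degree of non-holonomy is $r=N+2$ for the robot with $N$ trailers and $r=3$ for the car. In both cases, $n=r-1$.

**Theorem 2.** *Consider any vehicle of Sections 4.1 and 4.2, and let $0<\delta\le T$.*

1. *For every $0<\nu<1$, the quadratic cost (21), respectively (22), makes the origin locally asymptotically stable, with decay exponent $4(r-1)$.*
2. *These closed loops have no smaller decay exponent.*
3. *No positive definite quadratic stage cost yields a decay exponent smaller than $r-1$.*

*Proof.* The first assertion follows from Theorem 1.

For the others, we use the local chained form of these vehicles [10, 11]. Let $\xi$ and $z_n$ be the longitudinal and lateral displacements of the center of the rearmost axle from its setpoint. There are smooth functions $z_0,\dots,z_{n-1}$ near the origin such that

$$
\dot z_k=z_{k-1}\dot\xi\qquad(1\le k\le n)
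$$

along all trajectories. They are given by $z_{k-1}=(X_1z_k)/(X_1\xi)$, where $X_1$ is the driving vector field. For the car, $\xi=s$. For the trailers, $\xi=s+\sum_{k\ge1}L_k(1-\cos\theta_k)$. In both cases, $\xi=s+O(|x|^2)$.

As in the passage to power form [6], define

$$
\zeta=\sum_{k=0}^n\frac{(-\xi)^k}{k!}\,z_{n-k},\qquad\text{so that}\qquad \dot\zeta=\frac{(-\xi)^n}{n!}\,\dot z_0 . \tag{23}
$$

Start from the parallel parking configuration, with $y=\rho>0$ small and all other original states zero. Then $\zeta=\rho$ initially. Let $x_j$ be the state and $D_j$ the defect at the $j$th sampling instant.

Suppose that (3) holds with exponent $\gamma$, so that $|x_j|\lesssim\rho$. To prove $\gamma\ge m$, it suffices to show that $\zeta(x_K)\ge\rho/2$ for $K=\lfloor c\rho^{-m}\rfloor$ and all small $\rho$. Indeed, $\gamma<m$ would give $|\zeta(x_K)|\lesssim|x_K|=o(\rho)$.

For an arbitrary cost (1), Lemma 1 and (23) give

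$$
|\zeta(x_{j+1})-\zeta(x_j)|\lesssim|x_j|^{n+1}\lesssim\rho^{n+1}.
$$

Thus we can take $m=n$, which proves the third assertion.

For the costs (21) and (22), put $\varepsilon_j=D_j+\rho^2$. By (12), the input during step $j$ is $O(\varepsilon_j)$. So is $\xi$ on the convex hull of the corresponding piece of trajectory. Applying (7) to the two input terms in (23) gives

$$
|\zeta(x_{j+1})-\zeta(x_j)|\lesssim D_j\,\varepsilon_j^{\,n}\lesssim D_j^2+\rho^{2n}D_j .
$$

By (20), $\sum_jD_j^2\lesssim\rho^2$. The Cauchy–Schwarz inequality now yields

$$
|\zeta(x_K)-\rho|\lesssim\rho^2+\rho^{2n+1}\sqrt K .
$$

Thus we can take $m=4n$, which proves the second assertion. ∎

## 5 Conclusions

The insufficiency theorem of [3] cannot be extended from costs without cross terms to all positive definite quadratic costs. For each vehicle considered there, and for any number of trailers, an arbitrarily small cross term turns a cost that fails for every horizon into one that locally stabilizes the origin for every horizon. This uses the structure of the vehicles, since Proposition 1 rules it out for general controllable driftless systems.

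Non-quadratic costs are therefore not needed for asymptotic stability of these vehicles. They remain well motivated by speed, since Theorem 2 shows that quadratic costs with bounded relative overshoot converge slowly. We have not determined the best decay exponent among all quadratic costs, which lies between $r-1$ and $4(r-1)$. The size of the region of attraction and the behavior under piecewise constant inputs also remain to be studied.
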